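# A Payne–Weinberger theorem for the unaligned Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis's Gibbs sampler for the density proportional to $\exp(-A^2(u-v)^2)$ on $[0,1]^2$ mixes in order $A^2$ steps. We show that this example is an exact worst case. Multiply the density by log-concave functions of $u$ and of $v$, and let each variable range over a convex set of diameter at most one, in any dimension. For every $A>0$ the spectral gap of the two-block sampler is at least that of Diaconis's example, with equality only for copies of the example. For the alternating scan, the same comparison holds for the entropy contraction coefficient and, at every time, for the largest total variation distance between two runs. We give applications to the Gaussian channel and to posteriors under de Finetti's prior on a network.

## 1 Introduction

The Gibbs sampler moves parallel to the coordinate axes, so it is slow when the target is concentrated along some other direction. A basic example, proposed by Diaconis, is the distribution $\mu^\circ$ on the unit square with density proportional to $\exp(-A^2(u-v)^2)$. Gerencsér [13] proved that its mixing time is of order $A^2$ for large $A$. Gerencsér and Ottolini [14] extended this to networks of variables, in Wasserstein distance.

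In statistics $\mu^\circ$ is de Finetti's prior for two almost equal success probabilities. Observations multiply it by a likelihood $f(u)g(v)$, and for binomial data both factors are log-concave. Can such data slow the sampler down? Arbitrary factors can. If $f$ and $g$ concentrate near both endpoints, the correlation of the coordinates can approach $\tanh(A^2/2)$, and mixing takes exponential time.

We show that log-concave factors never do, even when the dimension is increased. Fix $A>0$. Call a distribution $\mu$ on $\mathbb R^m\times\mathbb R^n$ *admissible* if its density is proportional to

$$f(u)\,g(v)\exp\big(-A^2(|u|^2+|v|^2-2\langle u,Mv\rangle)\big),\tag{1}$$

where the matrix $M$ has operator norm at most one, and $f,g$ are log-concave with supports of diameter at most one.

A Gibbs update redraws $u$ or $v$ from its conditional distribution. Let $X$ be the chain that chooses between them by a fair coin, and $X^*$ the chain that alternates. A circle marks the corresponding chains for $\mu^\circ$. For a chain $Y$ put

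$$\bar d(Y,t):=\sup_{y,y'}\big\|\mathcal L(Y(t)\mid Y(0)=y)-\mathcal L(Y(t)\mid Y(0)=y')\big\|_{\rm TV}.$$

As usual, $t_{\rm mix}(Y,\varepsilon)$ is the time needed to come within total variation distance $\varepsilon$ of stationarity from the worst starting point.

**Theorem 1.** *For every $A>0$, every admissible $\mu$ and every $t\ge0$,*

$$\bar d(X^*,t)\le\bar d(X^{*\circ},t),\qquad \bar d(X,t+1)\le\bar d(X^\circ,t).$$

*In particular $t_{\rm mix}(X,\varepsilon)\le t_{\rm mix}(X^\circ,\varepsilon/2)+1$.*

For $(U,V)\sim\mu$, let $\rho(\mu)$ be the supremum of the correlation between a function of $U$ and a function of $V$. The spectral gap of $X$ is $(1-\rho(\mu))/2$. Write $\rho_A:=\rho(\mu^\circ)$.

**Theorem 2.** *Every admissible $\mu$ satisfies $\rho(\mu)\le\rho_A$. Equality holds if and only if $m=n=1$ and $\mu$ is obtained from $\mu^\circ$ by translating or reflecting each coordinate.*

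On the square, therefore, every non-constant log-concave likelihood $f(u)g(v)$ strictly increases the gap.

The number $\rho_A$ also controls the relative entropy $H$, with no loss. Subscripts on measures denote marginals.

**Theorem 3.** *Let $\mu$ be admissible. If $p,q>1$ and $(p-1)(q-1)\ge\rho_A^2$, then for all measurable $F,G\ge0$,*

$$\mathbb E[F(U)G(V)]\le\|F(U)\|_p\,\|G(V)\|_q.\tag{2}$$

*Every probability measure $\nu$ satisfies*

$$H(\nu_u|\mu_u)+H(\nu_v|\mu_v)\le(1+\rho_A)H(\nu|\mu).\tag{3}$$

*For every initial distribution and $t\ge1$,*

$$H(\mathcal L(X^*(t+1))|\mu)\le\rho_A^2\,H(\mathcal L(X^*(t))|\mu).\tag{4}$$

*For $\mu=\mu^\circ$, none of the three statements holds with a smaller number in place of $\rho_A$.*

In particular, the entropy and variance contraction coefficients of Diaconis's alternating sampler coincide, as they do for a Gaussian pair.

For diffusions, the theorem of Payne and Weinberger [19] says that the interval has the smallest Neumann gap among convex sets of a given diameter. See [4, 7] for extensions. For Gibbs samplers, Ascolani, Lavenant and Zanella [3] obtained sharp entropy contraction under strong log-concavity, and polynomial decay without it. Yuan et al. [20] treated strongly log-concave targets with quadratic coupling on bipartite networks. Bounds through Poincaré or log-Sobolev constants are given in [8, 16] for the proximal sampler and the Gaussian channel, and in [15, 17, 21] for other Gibbs samplers. To our knowledge, the worst case under a diameter constraint and at a fixed step size has not been identified before.

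The proof uses several known ideas. Comparing moduli of continuity with a one-dimensional model is the method of Andrews and Clutterbuck [2], whose probabilistic counterpart is reflection coupling [7, 18]. Giving two reflected diffusions the same control is a device of Conforti [10]. Deducing entropy contraction from a Lipschitz estimate for logarithms follows Caputo, Münch and Salez [5]. Our contribution is to run the coupling *inside each Gibbs update*. The process that dominates half the distance between two runs then turns out to be Diaconis's chain itself, boundary effects included, stopped when it crosses the centre.

Section 2 introduces the comparison processes, and Section 3 analyses one update. The three theorems are proved in Section 4. Section 5 gives explicit rates and the applications.

## 2 Preliminaries, comparison processes

We work with a somewhat larger class than (1). Put $\tau:=1/(2A^2)$.

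For $\kappa>-1/\tau$ and $D\in(0,\infty]$, let $\mathcal G(\kappa,D)$ consist of the Borel functions $g\ge0$, on a Euclidean space of any dimension, with the following two properties:

- $g(y)e^{\kappa|y|^2/2}$ is log-concave;
- $S_g:=\{g>0\}$ has non-empty interior and diameter at most $D$.

The *model* of this class is the function
$$g^\circ(y):=e^{-\kappa y^2/2}\,\mathbf 1_{\{|y|\le D/2\}},\qquad y\in\mathbb R.$$

From now on $\mu$ has the form (1), with $\|M\|\le1$, $f\in\mathcal G(\kappa_1,D_1)$, $g\in\mathcal G(\kappa_2,D_2)$ and $D_1<\infty$. Its model $\mu^\circ$ is defined by $f^\circ$, $g^\circ$ and $M=1$. The admissible case is $\kappa_i=0$, $D_i=1$, and its model is Diaconis's example, recentred on $[-\frac12,\frac12]^2$. We prove Theorems 1 and 3 and the inequality in Theorem 2 in this generality, with $\rho^\circ:=\rho(\mu^\circ)$ in place of $\rho_A$.

For $0<\sigma\le\tau$ define the Markov kernel

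$$K_g^\sigma(x,dy)\propto g(y)e^{-|y-x|^2/(2\sigma)}dy.$$

Let $m_g^\sigma(x)$ be its mean, and write $K_g:=K_g^\tau$. The two Gibbs updates draw $u$ from $K_f(Mv,\cdot)$ and $v$ from $K_g(M^{\mathsf T}u,\cdot)$.

Following Föllmer [12], we realize an update as the endpoint of a diffusion. Let $Q_x^g$ be the law of a Brownian motion $(\xi_s)_{0\le s\le\tau}$ started at $x$, reweighted by $g(\xi_\tau)$ and normalized. Under this law, the distribution of $\xi_\tau$ given the path up to time $s<\tau$ is $K_g^{\tau-s}(\xi_s,\cdot)$. By Girsanov's theorem, on $[0,\tau)$ we have

$$d\xi_s=b_g(s,\xi_s)\,ds+dB_s,\qquad b_g(s,x):=\frac{m_g^{\tau-s}(x)-x}{\tau-s}.\tag{5}$$

The Jacobian of $m_g^\sigma$ is $1/\sigma$ times the covariance of $K_g^\sigma(x,\cdot)$. By the Brascamp–Lieb inequality this covariance is at most $(\kappa+1/\sigma)^{-1}I$. Hence $b_g$ is globally Lipschitz in $x$, uniformly on compact subintervals of $[0,\tau)$, and (5) has a unique strong solution.

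We also use the weight $ge^h$, with $h$ bounded and Borel. The density of $K_{ge^h}^\sigma(x,\cdot)$ with respect to $K_g^\sigma(x,\cdot)$ is at most $e^{\operatorname{osc}h}$. The covariance bound thus shows that $b_{ge^h}$ is Lipschitz in the same sense, and that $b_{ge^h}-b_g$ is bounded on each compact subinterval of $[0,\tau)$.

**Definition 4.** A *modulus* is a bounded, odd, non-decreasing function $\omega:\mathbb R\to\mathbb R$. A function $h$ *has modulus* $\omega$ if, throughout its domain,
$$|h(y)-h(y')|\le2\omega(|y-y'|/2).$$

If $\omega$ is a modulus, so is $K_{g^\circ}^\sigma\omega$. It is odd by symmetry, and its derivative at $x$ is $\sigma^{-1}\operatorname{Cov}(\omega(Y),Y)\ge0$, where $Y\sim K_{g^\circ}^\sigma(x,\cdot)$. This derivative is strictly positive unless $\omega$ vanishes almost everywhere on $S_{g^\circ}$.

## 3 Dynamics of a single update

Fix $g\in\mathcal G(\kappa,D)$. We first bound how far apart the means of two updates can be. Applying this bound at every instant of (5) then gives a comparison of the full distributions.

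### 3.1 Moving the mean

**Lemma 5.** *Let $x\ne x'$, $r=|x-x'|/2$ and $e=(x-x')/(2r)$. For $0<\sigma\le\tau$,*

$$\langle m_g^\sigma(x)-m_g^\sigma(x'),e\rangle\le2m_{g^\circ}^\sigma(r).\tag{6}$$

*Suppose $D<\infty$ and equality holds. Then for $Y\sim K_g^\sigma(\frac{x+x'}2,\cdot)$, the law of $\langle Y,e\rangle$ is a translate of $K_{g^\circ}^\sigma(0,\cdot)$.*

*Proof.* Put $\alpha=\kappa+1/\sigma>0$ and $L=D/2$. If $D=\infty$, the right side of (6) is $2r/(\alpha\sigma)$, and the covariance bound of Section 2 gives the claim. So assume $D<\infty$.

Let $p$ be the density of $\langle Y,e\rangle$. By Prékopa's theorem, $p(y)e^{\alpha y^2/2}$ is log-concave. Translating $p$ preserves this property, so we may assume that its support lies in $[-L,L]$. Consider the probability densities

$$p_\theta(y)\propto e^{\theta y}p(y),\qquad p_\theta^\circ(y)\propto e^{\theta y-\alpha y^2/2}\mathbf 1_{[-L,L]}(y),$$

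with means $\ell(\theta)$ and $\Lambda(\theta)$. Their variances are $\ell'(\theta)$ and $\Lambda'(\theta)$. The function $\Lambda$ is an odd increasing diffeomorphism of $\mathbb R$ onto $(-L,L)$. With $\beta=r/\sigma$, inequality (6) reads
$$\ell(\beta)-\ell(-\beta)\le2\Lambda(\beta).$$

First we compare variances at equal means. Put $\eta(\theta)=\Lambda^{-1}(\ell(\theta))$. The ratio $p_\theta/p^\circ_{\eta(\theta)}$ is log-concave on $[-L,L]$. Unless the two densities agree almost everywhere, the set where this ratio exceeds one is an interval, with endpoints $y_1<y_2$. As the masses and the means agree, in that case

$$\ell'(\theta)-\Lambda'(\eta(\theta))=\int(y-y_1)(y-y_2)\big(p_\theta-p^\circ_{\eta(\theta)}\big)(y)\,dy<0.$$

Hence $\eta'(\theta)\le1$, with equality only when the two densities agree.

Next we show that $\Lambda''(\theta)<0$ for $\theta>0$. This is a case of the GHS inequality [11], and it has a short direct proof. Let $c=\Lambda(\theta)>0$ and
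$$\delta(y)=p^\circ_\theta(c+y)-p^\circ_\theta(c-y).$$
On $(0,L-c)$ the function $\delta$ has the sign of $\theta-\alpha c$. It is negative on $(L-c,L+c)$ and vanishes beyond. Since $\int_0^\infty y\delta(y)\,dy=0$, it must be positive on the first interval. The third central moment therefore satisfies

$$\Lambda''(\theta)=\int_0^\infty y\big(y^2-(L-c)^2\big)\delta(y)\,dy<0.$$

Thus $\Lambda'$ is even and strictly decreasing on $[0,\infty)$. With $a=\eta(-\beta)$ we obtain

$$\ell(\beta)-\ell(-\beta)\le\int_a^{a+2\beta}\Lambda'\le\int_{-\beta}^{\beta}\Lambda'=2\Lambda(\beta).$$

Equality forces $a=-\beta$ and $\eta'=1$ on $[-\beta,\beta]$. Then $\eta(0)=0$ and $p=p_0^\circ$. ∎

In terms of the drifts, (6) says that

$$\tfrac12\langle b_g(s,x)-b_g(s,x'),e\rangle\le b_{g^\circ}(s,r).\tag{7}$$

### 3.2 Reflecting the noise

**Proposition 6.** *If a Borel function $h$ on $S_g$ has modulus $\omega$, then both $\log K_ge^h$ and $K_gh$ have modulus $K_{g^\circ}\omega$ on the whole space.*

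*Proof.* The statement for $K_gh$ follows by applying the first one to $\varepsilon h$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$. To prove the first one, fix $x\ne x'$ and put $r=|x-x'|/2$.

Consider the system started at $(x,x')$ given by

$$
\begin{aligned}
d\xi_s&=(b_g(s,\xi_s)+a_s)\,ds+dB_s,\\
d\xi'_s&=(b_g(s,\xi'_s)+a_s)\,ds+dB'_s,
\end{aligned}
\qquad a_s:=(b_{ge^h}-b_g)(s,\xi_s).
$$

Until the two processes meet, let $e_s$ be the unit vector along $\xi_s-\xi'_s$, and set $dB'_s=(I-2e_se_s^{\mathsf T})dB_s$. Off the diagonal the coefficients are locally Lipschitz with linear growth, so the system is well defined up to the meeting time. After that time set $\xi'=\xi$ and $dB'=dB$, and let $e_s$ be a fixed unit vector.

By Lévy's characterization, $B'$ and $W_s:=\int_0^s\langle e,dB\rangle$ are Brownian motions. The process $\xi$ has law $Q_x^{ge^h}$.

*The distance.* Let $R_s=|\xi_s-\xi'_s|/2$. The term $a_s$ cancels in the difference, and the noise of the difference is parallel to $e_s$. Before the meeting, Itô's formula therefore gives

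$$dR_s=\tfrac12\langle b_g(s,\xi_s)-b_g(s,\xi'_s),e_s\rangle\,ds+dW_s.\tag{8}$$

Let $Z$ solve

$$dZ_s=b_{g^\circ}(s,Z_s)\,ds+dW_s,\qquad Z_0=r.\tag{9}$$

It has law $Q_r^{g^\circ}$, so it extends continuously to time $\tau$. Let $T$ be its first zero, with $T=\infty$ if there is none.

By (7) and Gronwall's lemma, $R\le Z$ until the meeting. After the meeting $R=0$. Hence

$$R_s\le Z_{s\wedge T}\qquad(0\le s<\tau).\tag{10}$$

The drift $b_{g^\circ}$ is odd, so the path of $Z$ after $T$ has a symmetric law. For every modulus $\psi$ it follows that

$$\mathbb E\psi(Z_{s\wedge T})=\mathbb E\psi(Z_s)\qquad(0\le s\le\tau).\tag{11}$$

*The entropy.* Let $H_s$ denote relative entropy of path laws restricted to $[0,s]$, where $s<\tau$. On this interval $a$ is bounded and adapted. Girsanov's theorem gives a new measure on the underlying probability space under which $\xi'$ solves (5). The relative entropy of the original measure with respect to the new one is $\frac12\mathbb E\int_0^s|a|^2$.

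Data processing, followed by Girsanov's formula for $\xi$, yields

$$H_s(\mathcal L(\xi')|Q_{x'}^g)\le\tfrac12\mathbb E\int_0^s|a|^2=H_s(Q_x^{ge^h}|Q_x^g)\le\mathbb Eh(\xi_\tau)-\log K_ge^h(x).$$

The last expression is the relative entropy on the whole of $[0,\tau]$.

Letting $s\uparrow\tau$, the same bound holds for the law of $\xi'$ on $[0,\tau)$. This law is therefore absolutely continuous with respect to $Q_{x'}^g$. In particular, the limit $\xi'_\tau$ exists and lies in $S_g$ almost surely, and (10) extends to $s=\tau$.

The variational formula for entropy now gives

$$\log K_ge^h(x')\ge\mathbb Eh(\xi'_\tau)-\big(\mathbb Eh(\xi_\tau)-\log K_ge^h(x)\big).$$

Together with (10) and (11), this shows that

$$\log K_ge^h(x)-\log K_ge^h(x')\le2\mathbb E\omega(R_\tau)\le2\mathbb E\omega(Z_\tau)=2K_{g^\circ}\omega(r).$$

Exchanging $x$ and $x'$ completes the proof. ∎

Since $A$ was arbitrary, the proposition also holds for the kernels $K^\sigma$ with $\sigma<\tau$. Composition with $M$ or $M^{\mathsf T}$ preserves every modulus, because $\|M\|\le1$. So the proposition applies directly to both conditional expectations of $\mu$.

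## 4 Overall comparison

We now iterate Proposition 6. Its linear form gives the total variation bound.

*Proof of Theorem 1.* Fix a deterministic sequence of $t$ updates. Let $Y,Y'$ follow it from $(u,v)$ and $(u',v')$. Let the model chain $Y^\circ$ follow it from $(|u-u'|/2,|v-v'|/2)$, which lies in the support of $\mu^\circ$. We claim that for either coordinate $w$,

$$\|\mathcal L(Y_w(t))-\mathcal L(Y'_w(t))\|_{\rm TV}\le\mathbb E\operatorname{sgn}Y^\circ_w(t).\tag{12}$$

A function $h$ of coordinate $w$ with $|h|\le1$ has modulus $\operatorname{sgn}$. Take conditional expectations backwards through the updates, for $h$ in the given chain and for $\operatorname{sgn}$ in the model. Each update either leaves both functions unchanged or turns both into functions of the other coordinate. By Proposition 6, the model function remains a modulus of the given one at each stage. At time zero we get

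$$|\mathbb Eh(Y_w(t))-\mathbb Eh(Y'_w(t))|\le2\,\mathbb E\operatorname{sgn}Y^\circ_w(t),$$

which is (12). Averaging over the sequence shows that (12) also holds for the random scan.

The model is symmetric under $(u,v)\mapsto(-u,-v)$. So for either scan, the right side of (12) is at most the total variation distance between two model chains started at opposite points.

For the alternating scan with $t\ge1$, the state at time $t$ is generated by a fixed kernel from the coordinate that was not updated last. Applying (12) to that coordinate gives the first inequality of the theorem. The case $t=0$ is trivial.

For the random scan, step $t+1$ keeps each coordinate with probability $1/2$ and regenerates the other. The distance at time $t+1$ is therefore at most the average of the two marginal distances at time $t$. This gives the second inequality.

Finally, the worst distance from stationarity lies between $\bar d/2$ and $\bar d$, which gives the bound on mixing times. ∎

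The logarithmic form of Proposition 6 gives the entropy bounds.

*Proof of Theorem 3.* For bounded $h,k$ put

$$J(h,k)=\log\mathbb Ee^{h(U)+k(V)}-\tfrac1p\log\mathbb Ee^{ph(U)}-\tfrac1q\log\mathbb Ee^{qk(V)}.$$

By approximation, (2) follows once we show that $J\le0$ whenever $\lambda:=(p-1)(q-1)>(\rho^\circ)^2$.

We maximize $J$ alternately in its two arguments. Starting from $h_0=h$, the equality case of Hölder's inequality gives the maximizers

$$k_j(v)=\frac{\log K_fe^{h_j}(Mv)}{q-1},\qquad h_{j+1}(u)=\frac{\log K_ge^{k_j}(M^{\mathsf T}u)}{p-1}.$$

Thus $J(h,k)\le J(h_j,k_j)$ for all $j$. By Proposition 6, $h_j$ has modulus

$$\|h\|_\infty\,\lambda^{-j}\,\mathcal T^j\operatorname{sgn},\qquad \mathcal T:=K_{g^\circ}K_{f^\circ}.$$

On mean-zero functions in $L^2(\mu_u^\circ)$, the operator $\mathcal T$ has norm $(\rho^\circ)^2$. Its transition density with respect to $\mu_u^\circ$ is bounded on $[-D_1/2,D_1/2]^2$. Indeed, $K_{f^\circ}(v,\cdot)$ has Lebesgue density at most $Ce^{C|v|}$, the measures $K_{g^\circ}(u,\cdot)$ have uniformly Gaussian tails for these $u$, and the density of $\mu_u^\circ$ is bounded below.

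As $\operatorname{sgn}$ has mean zero, it follows that

$$\operatorname{osc}h_j\le C'\big((\rho^\circ)^2/\lambda\big)^j\longrightarrow0.$$

Also $\operatorname{osc}k_j\le\operatorname{osc}h_j/(q-1)\to0$. Adding constants to its arguments does not change $J$, so $J(h_j,k_j)\to0$. This proves (2).

The passage to entropy is a standard duality [1, 6]. By the variational formula and $J\le0$,

$$H(\nu|\mu)\ge\tfrac1p\big(\nu_u(ph)-\log\mu_u(e^{ph})\big)+\tfrac1q\big(\nu_v(qk)-\log\mu_v(e^{qk})\big).$$

Taking the supremum over bounded $h,k$ gives

$$\tfrac1pH(\nu_u|\mu_u)+\tfrac1qH(\nu_v|\mu_v)\le H(\nu|\mu).\tag{13}$$

The choice $p=q=1+\rho^\circ$ is (3).

Now let $\nu$ be the law just after an update of $v$. Then $H(\nu|\mu)=H(\nu_u|\mu_u)$, and we may assume this is finite. After the next update the entropy is $H(\nu_v|\mu_v)$, which by (13) is at most $q(1-1/p)H(\nu|\mu)$. Put $p=1+(\rho^\circ)^2/(q-1)$ and let $q\to\infty$. This proves (4), and the other coordinate is treated in the same way.

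For optimality, expand $J(\varepsilon h,\varepsilon k)\le0$ to second order:

$$2\operatorname{Cov}(h(U),k(V))\le(p-1)\operatorname{Var}h(U)+(q-1)\operatorname{Var}k(V).$$

Hence (2) can hold only if

$$\rho(\mu)^2\le(p-1)(q-1).\tag{14}$$

Next take bounded centred $h,k$ of unit variance whose correlation is close to $\rho(\mu)$. Expanding (3) at $\nu=(1+\varepsilon(h+k))\mu$ shows that its constant is at least $1+\rho(\mu)$. Expanding (4) at $(1+\varepsilon h)\mu$ or $(1+\varepsilon k)\mu$ shows that its constant is at least $\rho(\mu)^2$. Apply these observations to $\mu=\mu^\circ$. ∎

It remains to identify the targets that attain the bound.

*Proof of Theorem 2.* The inequality follows from (2) and (14). Translations and reflections of the coordinates do not change $\rho$. So assume that $\mu$ is admissible and $\rho(\mu)=\rho_A=:\rho$. Note that $\rho>0$. Write $K^\circ$ for the common model kernel of $f$ and $g$.

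The density of $\mu$ with respect to $\mu_u\otimes\mu_v$ is bounded, so the conditional expectations are compact operators. Hence there are non-constant $h,k$ with

$$\rho h(u)=K_gk(M^{\mathsf T}u),\qquad\rho k(v)=K_fh(Mv).$$

These formulas make $h$ and $k$ continuous on the compact convex sets $\overline{S_f}$ and $\overline{S_g}$. For $r\ge0$ let

$$\omega_h(r)=\tfrac12\max\{h(u)-h(u'):u,u'\in\overline{S_f},\ |u-u'|\le2r\}.$$

Extend $\omega_h$ to an odd function, and define $\omega_k$ in the same way. By convexity of the domains, these moduli are subadditive on $[0,\infty)$. They are therefore continuous, and positive on $(0,\infty)$. Proposition 6 gives

$$\rho\,\omega_h\le K^\circ\omega_k,\qquad\rho\,\omega_k\le K^\circ\omega_h\qquad\text{on }[0,\infty).\tag{15}$$

The operator $K^\circ$ is self-adjoint in $L^2(\mu_u^\circ)$ and has norm $\rho$ on mean-zero functions. Consequently

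$$\rho\big(\|\omega_h\|^2+\|\omega_k\|^2\big)\le2\langle\omega_h,K^\circ\omega_k\rangle\le\rho\big(\|\omega_h\|^2+\|\omega_k\|^2\big).$$

So both inequalities in (15) are equalities on $[0,\frac12]$.

In particular $\omega_h$ is strictly increasing there. The maximum defining $\omega_h(\frac12)$ is thus attained at points $u,u'$ at distance exactly one. With $x=M^{\mathsf T}u$ and $x'=M^{\mathsf T}u'$, we have

$$K_gk(x)-K_gk(x')=2K^\circ\omega_k(\tfrac12).\tag{16}$$

As $K^\circ\omega_k$ is strictly increasing, Proposition 6 forces $|x-x'|=1$.

Run the coupling of Section 3.2 from $x,x'$ with $a\equiv0$. For $s<\tau$, the function $k_s=K_g^{\tau-s}k$ has the strictly increasing modulus $\psi_s=K_{g^\circ}^{\tau-s}\omega_k$. By (10) and (11),

$$K_gk(x)-K_gk(x')=\mathbb E[k_s(\xi_s)-k_s(\xi'_s)]\le2\mathbb E\psi_s(R_s)\le2\mathbb E\psi_s(Z_{s\wedge T})=2K^\circ\omega_k(\tfrac12).$$

By (16), equality holds throughout. Thus $R_s=Z_{s\wedge T}$ almost surely for each $s<\tau$, and by continuity for all such $s$ at once. The drifts in (8) and (9) must then agree at $s=0$. This is the equality case of Lemma 5.

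Hence, given $U=(u+u')/2$, the projection of $V$ on the direction $x-x'$ is a Gaussian of variance $\tau$, conditioned to a unit interval centred at its mean.

This rules out $n\ge2$. The set $\overline{S_g}$ has width one in this direction and diameter at most one, so its two extreme slices are single points. If $n\ge2$, the volumes of nearby slices tend to zero. Since $g$ is bounded, the projected density would tend to zero at the endpoints, whereas a truncated Gaussian density does not.

So $n=1$ and $S_g$ is a unit interval. By symmetry $m=1$ and $S_f$ is a unit interval, whose endpoints are $u,u'$. Also $|M|=1$, because $|x-x'|=1$.

Translate both centres to zero, and reflect one coordinate if needed to get $M=1$. The log-density of $\mu$ is then $2A^2uv+\phi_1(u)+\phi_2(v)$. The conditional law at $u=0$, found above, gives $\phi_2(v)=-A^2v^2+\text{const}$. Symmetrically, $\phi_1(u)=-A^2u^2+\text{const}$. Hence $\mu=\mu^\circ$. ∎

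## 5 Further estimates

We first apply the comparison with one unconstrained variable. Let $\gamma_\sigma$ be the centred Gaussian measure with covariance $\sigma I$. Let $\chi(\sigma)$ be the squared maximal correlation between a uniform point of the unit interval and its sum with an independent $\gamma_\sigma$ variable.

**Corollary 7.** *Let $\mu$ have a log-concave density on $\mathbb R^n$ with support of diameter at most one. For all $\nu$ and all $\sigma>0$,*

$$H(\nu*\gamma_\sigma|\mu*\gamma_\sigma)\le\chi(\sigma)H(\nu|\mu).$$

*The constant is optimal for the uniform distribution on the unit interval.*

*Proof.* In (1), let $f$ be the density of $\mu$, and take $g=1$, $M=I$ and $\tau=\sigma$. Apply (4) and its optimality with $(\kappa_1,D_1)=(0,1)$ and $(\kappa_2,D_2)=(0,\infty)$. ∎

The alternating chain in this proof is the proximal sampler [8]. So Theorem 1 also identifies the worst case of $\bar d$ for that algorithm on these targets, at every step size.

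Klartag and Ordentlich [16, Theorem 1.1] show that an input with Poincaré constant $C_P$ has squared maximal correlation at most $(1+\sigma/C_P)^{-1}$ with the output. For the unit interval $C_P=\pi^{-2}$. Since $\mathcal G(0,1)\subset\mathcal G(0,\infty)$, we obtain

$$\chi(\sigma)\le\frac1{1+\pi^2\sigma},\qquad\rho_A^2\le\chi(\tau)\le\frac{2A^2}{2A^2+\pi^2}.\tag{17}$$

In the other direction, testing with $h(u)=\sin\pi u$ on the centred square gives

$$1-\rho_A\le\frac{\mathbb E(h(U)-h(V))^2}{2\mathbb Eh(U)^2}=(1+o(1))\frac{\pi^2\tau}2 .$$

Thus $1-\rho_A\sim\pi^2/(4A^2)$ as $A\to\infty$.

Finally we add data to the networks of [14]. Let $c_{ij}=c_{ji}\ge0$ be weights with $c_{ii}=0$, $\sum_{i<j}c_{ij}=1$ and $c_i:=\sum_jc_{ij}>0$. Consider a probability measure on $[0,1]^d$ of the form

$$\mu(dx)\propto\prod_{i=1}^df_i(x_i)\,\exp\Big(-A^2\sum_{i<j}c_{ij}(x_i-x_j)^2\Big)dx,$$

where each $f_i$ is log-concave. Let $P$ be the kernel that updates one uniformly chosen site. For $H(\nu|\mu)<\infty$ put
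$$\Delta_i=H(\nu|\mu)-H(\nu_{-i}|\mu_{-i}),$$
where the subscript $-i$ omits site $i$.

**Theorem 8.** *For every $A>0$ and every such $\mu$,*

$$\sum_i\Delta_i\ge\zeta\,H(\nu|\mu),\qquad H(\nu P|\mu)\le\Big(1-\frac\zeta d\Big)H(\nu|\mu),\tag{18}$$

*with $\zeta=(1+2A/\pi)^{-2}$. If the network is bipartite, then (18) holds with $\zeta=1-\rho_A$, and Theorems 1–3 apply to the sampler that updates one side at a time.*

For a single edge with no data, Theorem 3 shows that the best constant in the first inequality is $1-\rho_A$. So for this inequality Diaconis's example is exactly the worst bipartite network, and asymptotically the worst of all networks.

*Proof.* The second inequality in (18) follows from the first by convexity of relative entropy.

Suppose first that the network is bipartite, with sides $I$ and $J$. Put

$$u=(\sqrt{c_i}\,x_i)_{i\in I},\qquad v=(\sqrt{c_j}\,x_j)_{j\in J},\qquad M_{ij}=\frac{c_{ij}}{\sqrt{c_ic_j}}.$$

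The $c_i$ sum to one on each side, so both variables range over sets of diameter at most one. Moreover,
$$\sum_{i<j}c_{ij}(x_i-x_j)^2=|u|^2+|v|^2-2\langle u,Mv\rangle.$$
This form is non-negative, so $\|M\|\le1$ and $\mu$ is admissible.

Given one side, the sites of the other are independent under $\mu$. Tensorization of entropy, followed by (3), gives

$$\sum_i\Delta_i\ge2H(\nu|\mu)-H(\nu_u|\mu_u)-H(\nu_v|\mu_v)\ge(1-\rho_A)H(\nu|\mu).$$

For a general network we condition on a noisy observation, as in [9], and use the main inequality of [3]. It concerns a density proportional to
$$\exp\Big(-\Phi_0(u)-\sum_i\Phi_i(u_i)\Big),$$
where each $\Phi_i$ with $i\geq1$ is convex and $\Phi_0$ is smooth, with $\nabla^2\Phi_0\succeq\lambda I$ and $\partial_i^2\Phi_0\le L$ for some $0<\lambda\le L$. It states that the first inequality of (18) then holds with $\zeta=\lambda/L$. Infinite values of the $\Phi_i$ are covered by approximating from below with finite convex functions and using lower semicontinuity of entropy.

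Put $u_i=\sqrt{c_i/2}\,x_i$. Since $\sum_ic_i=2$, in these coordinates $\mu$ is log-concave with support of diameter at most one. Extend $\mu,\nu$ to laws $\bar\mu,\bar\nu$ of $(u,z)$, where $z$ is $u$ plus independent $\gamma_\sigma$ noise.

Given $z$, the conditional law of $u$ under $\bar\mu$ has the form above, with $\lambda=1/\sigma$ and $L=4A^2+1/\sigma$. Apply the inequality of [3] conditionally on $z$, and integrate using the chain rule. Discarding $z$ can only decrease the entropy of $(u_{-i},z)$, so

$$\sum_i\Delta_i\ge\frac{H(\nu|\mu)-H(\bar\nu_z|\bar\mu_z)}{1+4A^2\sigma}\ge\frac{\pi^2\sigma}{(1+\pi^2\sigma)(1+4A^2\sigma)}\,H(\nu|\mu).$$

The last step uses Corollary 7 and (17). Choosing $\sigma=1/(2\pi A)$ gives $\zeta=(1+2A/\pi)^{-2}$. ∎

We do not know whether (18) holds with $\zeta=1-\rho_A$ on networks that are not bipartite, or whether the extra step for the random scan in Theorem 1 can be removed.
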